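# A Universal Complexity Measure for Inferring Infinite Languages from Positive Samples

Claude

*Autonomous unpublished manuscript*

We study inference from positive samples by choosing the grammar of least total complexity, each distinct string being counted once. One grammar can be assigned to each context-free language so that minimizing grammar length plus derivation steps within a class identifies every identifiable class of infinite context-free languages. The same holds for Bayesian choice among stochastic versions of these grammars. The assignment does not depend on the class. It cannot be computed for all context-free languages together, and we characterize the effectively listed families of infinite languages for which it can.

## 1. INTRODUCTION AND DEFINITIONS

An old proposal for grammatical inference is to score the grammars that fit a sample and take the best one. It appears as the evaluation procedure of Chomsky (1957) and as the Bayesian method of Horning (1969). Feldman (1972) gave it a general form, in which the score combines the intrinsic complexity of a grammar with the complexity of deriving the sample from it. He showed that the best grammar behaves well in the limit when both positive and negative strings are presented. For positive strings alone he observed that it may remain too general forever, and he turned to a mixed strategy which does not always choose the best grammar.

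This leaves a basic question. Many classes can be identified from positive strings by procedures designed for the purpose. Is any of that power lost by always choosing the best grammar?

We show that for infinite languages none is lost, and that one measure serves for all classes at once. For context-free languages the measure can be the plain number of derivation steps, or the negative logarithm of the probability under an ordinary stochastic grammar, provided the grammar for each language is suitably chosen (Theorem 3.2). In every class, and on every presentation of an infinite member, the best grammar eventually generates only correct strings. If the class is identifiable at all, the best grammar is eventually exact. For regular languages one can keep the minimal automata and choose only their probabilities, which are computable in polynomial time (Theorem 3.4).

Section 4 settles the corresponding decidability question. In particular, an effectively listed family of infinite context-free languages is identifiable by some machine if and only if it is identifiable by minimizing length plus steps over a computable list of equivalent grammars.

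The closest earlier results are the following. Horning (1969) obtains convergence when the sample is drawn at random from one of the candidate stochastic grammars; we assume nothing about the source. Angluin (1980) characterized the identifiable classes. Baltag, Gierasimczuk and Smets (2019) showed that each such class has a plausibility order whose least consistent element converges to the truth. Their order is built from the class and is not a measure of derivational complexity. Kleinberg and Mullainathan (2024) showed that overgeneralization can eventually be avoided in any countable class, and Kalavasis, Mehrotra and Velegkas (2025) noted that this procedure, given an inclusion oracle, identifies the identifiable classes. Our Lemma 2.5 owes its idea to the "critical languages" of Kleinberg and Mullainathan. Charikar, Kleinberg and Pabbaraju (2026) obtain independence of the class in another way, by annotating the data. Here the data are unchanged, and the whole strategy is carried by a fixed cost for each string in each grammar.

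Let $T$ be a finite alphabet. We write $|y|$ for the length of a string and $L[n]$ for the set of strings of $L$ of length at most $n$. For a finite set $S$ of strings, $|S|$ is its cardinality and $\|S\|$ the sum of the lengths of its members. Logarithms are to base 2.

A *family* is a finite or infinite list $\langle L_1,L_2,\ldots\rangle$ of distinct nonempty languages over $T$. It is *effective* if "$y\in L_i$" is decidable uniformly in $i$. Any effective enumeration of decidable grammars yields an effective family: list a grammar once it is seen to generate some string and to differ from all its predecessors. A *class* $\mathcal C$ is an arbitrary set of indices of a family.

A *text* for $L$ is an infinite sequence whose terms are exactly the strings of $L$. As in Feldman (1972), the *sample* $S_t$ is the set of the first $t$ terms. A function of finite sequences *identifies* $L_k$ if on every text for $L_k$ its value is eventually $k$. It identifies a class if it identifies each member. A *machine* is a computable function of this kind.

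A *measure* assigns a number $d(S,i)\ge0$ to each finite $S\subseteq L_i$. It is *additive* if $d(S,i)=\sum_{y\in S}d(y,i)$. An *intrinsic complexity* on $\mathcal C$ is a function $c:\mathcal C\to[0,\infty)$ which lies below any given bound at only finitely many indices. Examples are the length of a grammar for $L_i$, and $-\log\pi(i)$ for a positive probability distribution $\pi$ on $\mathcal C$. The *best index* for $S$ is the $i\in\mathcal C$ with $S\subseteq L_i$ which minimizes

$$c(i)+d(S,i),$$

ties going to the smaller index. It exists whenever some member of the class contains $S$.

**Definition 1.1.** A *tell-tale* for $k$ in $\mathcal C$ is a finite $E\subseteq L_k$ such that no $j\in\mathcal C$ has $E\subseteq L_j\subsetneq L_k$.

**Definition 1.2.** A measure is *universal* for a family if, for every class $\mathcal C$ and every intrinsic complexity on $\mathcal C$, the best index identifies each infinite $L_k$, $k\in\mathcal C$, which has a tell-tale in $\mathcal C$.

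Finite languages may be among the hypotheses, but they have to be excluded as targets. If $L_k$ is finite and $L_k\subsetneq L_j$, a large enough $c(k)$ defeats any measure on the class $\{k,j\}$.

## 2. ORDERING LANGUAGES

We use two known results. The first shows that a universal measure identifies every class of infinite languages which can be identified by any means.

**Theorem 2.1** (Angluin, 1980). *If some function identifies a class, then every member has a tell-tale in that class. An effective family is identified by a machine if and only if there is a procedure which, given $k$, enumerates a tell-tale for $k$ in the whole family.*

**Lemma 2.2** (Blum and Blum, 1975). *If a function identifies $L_k$, there is a finite sequence $\sigma$ of strings of $L_k$ such that the function has value $k$ on $\sigma$ and on every extension of $\sigma$ by strings of $L_k$.*

For a function of the sample alone, this gives a finite $D\subseteq L_k$ such that the value is $k$ whenever $D\subseteq S\subseteq L_k$. We call $D$ a *locking set*.

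We will arrange a family in a linear order in which, among the languages containing a large enough part of $L_k$, only subsets of $L_k$ precede it. The order is built from finite tests, whose lengths are specified as follows.

**Definition 2.3.** A *horizon* for a family is a sequence of integers $n_1<n_2<\cdots$ satisfying two conditions.

- **H1.** If $i<j$, then $L_i[n_j]\ne L_j[n_j]$.
- **H2.** For each $k$ there is an $m$ such that, for all $j>k$, the inclusions $L_k[m]\subseteq L_j$ and $L_j[n_j]\subseteq L_k$ together imply $L_j\subseteq L_k$.

**Lemma 2.4.** *Every family has a horizon. An effective family has a computable horizon if "$L_j\subseteq L_k$" is decidable, and also if the whole family is identified by some machine.*

**Proof.** Choose $n_j>n_{j-1}$ so large that H1 holds and that $L_j[n_j]$ contains a string outside $L_k$ for every $k<j$ with $L_j\not\subseteq L_k$. This gives a horizon, and the choice is effective when inclusion is decidable.

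Suppose instead that a machine identifies the family, and let $E_k$ be the tell-tales enumerated in Theorem 2.1. For each $k<j$, search simultaneously for a string in $L_j-L_k$ and for a string in $E_k-L_j$. One search succeeds, since otherwise $E_k\subseteq L_j\subsetneq L_k$. Choose $n_j>n_{j-1}$ so that H1 holds and $n_j$ bounds the lengths of the strings found.

Given $k$, take $m$ with $E_k\subseteq L_k[m]$. If $j>k$ and $L_k[m]\subseteq L_j$, only the first search can have succeeded. Hence $L_j[n_j]\not\subseteq L_k$, and H2 holds. ∎

Given a horizon, we insert the indices one at a time into a linear order $\prec$.

*Algorithm for $\prec$ at Stage $j$.* Consider the indices $i<j$ for which $L_j[n_j]\subseteq L_i$.

**Case 1.** If there are none, put $j$ above all earlier indices.

**Case 2.** Otherwise let $p$ be the lowest of them in the order $\prec$. Put $j$ immediately below $p$, and call $p$ the *parent* of $j$.

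**Lemma 2.5.** *For each $k$ there is an $m$ such that $j\preceq k$ and $L_k[m]\subseteq L_j$ imply $L_j\subseteq L_k$.*

**Proof.** We first show, by induction on the stages, that

$$i\prec k\quad\text{implies}\quad L_k[n_{\max(i,k)}]\not\subseteq L_i. \tag{1}$$

Consider the pairs created at Stage $j$. An earlier $i$ lying below $j$ has $L_j[n_j]\not\subseteq L_i$ by construction. If an earlier $k$ lies above $j$, then $j$ has a parent $p\preceq k$. When $p=k$, the inclusion $L_j[n_j]\subseteq L_k$ and H1 give $L_k[n_j]\not\subseteq L_j$. When $p\prec k$, the induction hypothesis gives a string of $L_k-L_p$ of length less than $n_j$. This string is not in $L_j$, because $L_j[n_j]\subseteq L_p$. Thus (1) holds.

Now fix $k$ and take $m\ge n_k$ satisfying H2. We prove the lemma by induction on the integer $j$. The case $j=k$ is trivial, so let $j\prec k$ and $L_k[m]\subseteq L_j$. By (1), $n_{\max(j,k)}>m\ge n_k$. Therefore $j>k$ and $n_j>m$.

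Since $j$ was inserted below $k$, it has a parent $p<j$ with $p\preceq k$. Then

$$L_k[m]\subseteq L_j[n_j]\subseteq L_p.$$

The induction hypothesis gives $L_p\subseteq L_k$. Hence $L_j[n_j]\subseteq L_k$, and H2 gives $L_j\subseteq L_k$. ∎

We next turn the order into a cost per symbol. Some tolerance is needed, because a grammar will realize this cost only approximately.

**Definition 2.6.** Numbers $r_i\ge\frac12$ and $\varepsilon_i\ge0$, with $r_i+\varepsilon_i\le1$, are *separating rates* for a family if for each $k$ there are $m$ and $\eta>0$ such that

$$L_k[m]\subseteq L_j\ \text{ and }\ L_j\not\subseteq L_k\quad\text{imply}\quad r_j-\varepsilon_j\ \ge\ r_k+\varepsilon_k+\eta.$$

**Lemma 2.7.** *Every family has rational separating rates with all $\varepsilon_i>0$. For an effective family they are computable from a horizon.*

**Proof.** Assign to the indices disjoint closed intervals in $(\frac12,1)$, ordered as in $\prec$. To do so, give $j$ at Stage $j$ the middle third of the gap into which it is inserted. Write its interval as $[r_j-2\varepsilon_j,\ r_j+2\varepsilon_j]$. Then $k\prec j$ implies $r_j-\varepsilon_j>r_k+2\varepsilon_k$. Take $m$ from Lemma 2.5 and $\eta=\varepsilon_k$. ∎

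**Theorem 2.8.** *Let $r_i,\varepsilon_i$ be separating rates and let $d$ be an additive measure. Suppose there are $\lambda>0$ and real numbers $z_i$ such that, for all $i$ and all $y\in L_i$,*

$$\lambda(r_i-\varepsilon_i)|y|\ \le\ d(y,i)-z_i\ \le\ \lambda(r_i+\varepsilon_i)|y|+\lambda. \tag{2}$$

*Then for each infinite $L_k$ there are a finite $D\subseteq L_k$ and $\delta>0$ such that*

$$d(S,j)\ \ge\ d(S,k)+\delta\|S\|\qquad\text{whenever } D\subseteq S\subseteq L_j\cap L_k\ \text{ and }\ L_j\not\subseteq L_k. \tag{3}$$

*Consequently, for any class $\mathcal C$ containing $k$, any intrinsic complexity and any text for $L_k$, the best indices $A_t$ for the samples $S_t$ have the following properties.*

(a) *For all large $t$, $S_t\subseteq L_{A_t}\subseteq L_k$.*

(b) *Each index other than $k$ is $A_t$ for only finitely many $t$.*

(c) *If $k$ has a tell-tale in $\mathcal C$, then $A_t=k$ for all large $t$.*

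*In particular, $d$ is universal.*

**Proof.** Take $m,\eta$ from Definition 2.6 and fix $y_0\in L_k$. Suppose that $L_k[m]\cup\{y_0\}\subseteq S\subseteq L_j\cap L_k$ and $L_j\not\subseteq L_k$.

Since $d(y_0,j)\ge0$, the upper bound in (2) gives $z_j\ge-\lambda(|y_0|+1)$. Summing (2) over $S$, for $j$ and for $k$, we obtain

$$d(S,j)-d(S,k)\ \ge\ \lambda\eta\|S\|-B|S|,\qquad B=z_k+\lambda(|y_0|+2).$$

The constant $B$ does not depend on $j$. There are only finitely many strings of each length, so $|S|/\|S\|\to0$ uniformly as $|S|\to\infty$. Because $L_k$ is infinite, we can enlarge $L_k[m]\cup\{y_0\}$ to a finite $D\subseteq L_k$ such that $B|S|\le\lambda\eta\|S\|/2$ for every finite $S\supseteq D$. This proves (3) with $\delta=\lambda\eta/2$.

On a text for $L_k$ we eventually have $D\subseteq S_t$ and $\delta\|S_t\|>c(k)$. From then on, every $j$ with $S_t\subseteq L_j$ and $L_j\not\subseteq L_k$ has greater total complexity than $k$. This gives (a). A fixed proper subset of $L_k$ eventually fails to contain $S_t$, which together with (a) gives (b). Once $S_t$ also contains a tell-tale, (a) forces $L_{A_t}=L_k$, and (c) follows. ∎

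Informally, a grammar which generates even one incorrect string eventually pays a fixed surcharge on every symbol of the sample. The surcharge depends on the target but not on the offending grammar, however long its first incorrect string may be. No saving in intrinsic complexity can make up for it.

**Corollary 2.9.** *Every family has an additive universal measure.*

**Proof.** Take $d(y,i)=r_i|y|$, with the rates of Lemma 2.7. ∎

**Remark 2.1.** Properties (a) and (b) say that the best grammar *approaches* every infinite target, in the sense of Feldman (1972), whether or not the class is identifiable. If all languages of the class are infinite, (a) also shows that any unseen string of $L_{A_t}$ is eventually a new string of the target. Thus the same score achieves generation in the limit in the sense of Kleinberg and Mullainathan (2024).

**Remark 2.2.** The inclusion in (a) holds as soon as the sample contains a finite set determined by $L_k$ and $c(k)$ alone. The only further data the class can demand is a tell-tale. In particular, if strings are drawn independently from any distribution with support $L_k$, the probability that the conclusion of (a) fails at time $t$ decreases exponentially in $t$. The same is true of (c) when there is a tell-tale.

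## 3. INFERRING BEST GRAMMARS

The measure of Corollary 2.9 makes no reference to derivations. We now show that for context-free languages the usual measures of derivational complexity can be made universal. The difficulty is ambiguity. A grammar may have exponentially many derivations of a string, and these could outweigh the small differences between our rates. The next lemma controls both the number and the length of the derivations. Its grouping of many steps into one is in the spirit of the linear speed-up of Book (1971).

**Lemma 3.1.** *Given a context-free grammar for a nonempty language $L$ and rationals $0<r\le1$, $\varepsilon>0$, one can construct a context-free grammar $G$ for $L$ such that, for each $y\in L$:*

(a) *every derivation of $y$ has at least $r|y|$ and at most $(r+\varepsilon)|y|+1$ steps;*

(b) *$y$ has at most $2^{\varepsilon|y|}$ derivation trees.*

**Proof.** The case in which $L$ contains only the empty string is trivial. Otherwise let $G_0$ be a grammar in Chomsky normal form for the nonempty strings of $L$, with $v$ variables. Choose an integer $q\ge2$ so large that

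$$\frac{2\log(K+1)}{q}\le\varepsilon,\qquad\text{where } K=3(v+1)(3q)^2.$$

Form a grammar $G_1$ with the following productions. Here $u,w$ are terminal strings, and a production is included exactly when its right side is derivable from its left side in $G_0$.

- Type 1: $Z\to w$, with $q\le|w|<3q$.
- Type 2: $Z\to uZ'w$, with $q\le|uw|<2q$.
- Type 3: $Z\to uZ'Z''w$, with $|uw|<q$.

We claim that if $Z$ derives a terminal string $y$ in $G_0$ and $|y|\ge q$, then $Z$ derives $y$ in $G_1$. The proof is by induction on $|y|$. If $|y|<3q$, use Type 1.

Otherwise take a derivation tree in $G_0$, and call a node *heavy* if its yield has at least $q$ letters. Start at the root. While the current node has exactly one heavy child, move to that child and set aside the yield of its sibling. Stop as soon as at least $q$ letters have been set aside. If this happens, fewer than $2q$ have been set aside, and Type 2 applies. If the descent ends sooner, the current node yields more than $2q$ letters, so it has a heavy child and therefore two. Type 3 then applies. In both cases the variables on the right yield shorter strings of length at least $q$, and the claim follows.

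Add a new distinguished variable $X$. Give it copies of the productions of the old distinguished variable, and a production $X\to y$ for each $y\in L$ with $|y|<q$. Then $G_1$ generates $L$, and each string shorter than $q$ has one derivation, of one step.

Consider a tree in $G_1$ for a string $y$ with $|y|\ge q$. It uses at most $|y|/q$ productions of Types 1 and 2 together, and fewer of Type 3 than of Type 1. So it uses at most $2|y|/q$ productions. List them in preorder, recording for each its left side, its type and the lengths of its terminal strings. This list and $y$ determine the tree. Each entry has at most $K$ possible values, so there are at most

$$(K+1)^{2|y|/q}\le2^{\varepsilon|y|}$$

trees for $y$.

Finally, introduce a variable $Y_a$ with the single production $Y_a\to a$ for each $a\in T$. In each production of $G_1$ with $n\ge1$ terminal occurrences, replace the first $\lceil rn\rceil-1$ of them by the corresponding variables. Let $G$ be the result, with useless variables removed. Its trees correspond bijectively to those of $G_1$, which gives (b).

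A production of $G_1$ with $n\ge0$ terminals now accounts for between $rn$ and $rn+1$ steps. A tree for $y$ in $G_1$ has at most $\max(1,2|y|/q)\le\varepsilon|y|+1$ productions. Summing gives (a). ∎

A *stochastic grammar* gives each production a positive probability, those with the same left side summing to one. We also require that the finite derivation trees have total probability one. The probability of a string is the sum of the probabilities of its trees.

**Theorem 3.2.** *For any family of context-free languages, in particular the family of all nonempty ones, there are stochastic context-free grammars $G_i$ for the $L_i$ such that each of the following additive measures is universal and satisfies all the conclusions of Theorem 2.8.*

(i) *$d(y,i)$ is the least number of steps in a derivation of $y$ from $G_i$.*

(ii) *$d(y,i)$ is the negative logarithm of the probability of the most probable tree for $y$ in $G_i$.*

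(iii) *$d(y,i)=-\log P_i(y)$, where $P_i(y)$ is the probability of $y$ in $G_i$.*

*The productions of the $G_i$ are computable from a list of context-free grammars for the family and a horizon.*

**Proof.** Take the rates of Lemma 2.7, and obtain $G_i$ from Lemma 3.1 with $r=r_i$ and $\varepsilon=\varepsilon_i$. Measure (i) satisfies (2) with $\lambda=1$ and $z_i=0$.

To define the probabilities, put $\theta=(4|T|)^{-2}$ and give a tree with $s$ steps the weight $\theta^s$. For a variable $Z$ of $G_i$, let $W_i(Z)$ be the total weight of the trees with root $Z$ and terminal yield. Since $r_i\ge\frac12$ and $\varepsilon_i\le1$,

$$W_i(X)\le\sum_{n\ge0}|T|^n\,2^n\,\theta^{n/2}=2.$$

Every variable is useful, so every $W_i(Z)$ is positive and finite.

We now normalize in the usual way (cf. Chi, 1999). A production with left side $Z$, whose right side has the variable occurrences $Z_1,\ldots,Z_h$, receives probability

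$$\theta\,W_i(Z_1)\cdots W_i(Z_h)/W_i(Z).$$

These numbers sum to one for each $Z$. By cancellation, a complete tree with $s$ steps has probability $\theta^s/W_i(X)$, and so the trees have total probability one.

Put $\lambda=\log(1/\theta)\ge1$ and $z_i=\log W_i(X)$. Measure (ii) is $z_i$ plus $\lambda$ times measure (i), so it satisfies (2). By Lemma 3.1(b), measure (iii) is at most measure (ii) and falls short of it by at most $\varepsilon_i|y|$. Since measure (ii) is at least $z_i+\lambda r_i|y|$, measure (iii) also satisfies (2). Theorem 2.8 applies in all three cases. ∎

With $c(i)$ the length of $G_i$, case (i) is the example measure of Feldman (1972, Remark 3.1), except that the steps are totalled over the sample rather than averaged per symbol. Case (iii) is Bayesian inference from the distinct strings seen, and here we can say more.

**Corollary 3.3.** *With the grammars of Theorem 3.2, let $\pi$ be a positive prior on a class containing the index $k$ of an infinite language. Let the posterior probability of $i$ be proportional to $\pi(i)\prod_{y\in S}P_i(y)$. There are a finite $D\subseteq L_k$ and $\delta>0$, independent of the class and the prior, such that for $D\subseteq S\subseteq L_k$ the grammars generating any string outside $L_k$ have total posterior probability at most $2^{-\delta\|S\|}/\pi(k)$.*

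**Proof.** By (3), the likelihood of each such grammar is at most $2^{-\delta\|S\|}$ times that of $G_k$. Sum against $\pi$. ∎

The grammars of Lemma 3.1 are very large. For regular languages no enlargement is needed.

**Theorem 3.4.** *For each nonempty regular language, take the finite-state grammar of its minimal deterministic automaton, with useless states removed. These grammars can be given probabilities such that $-\log P_i(y)$ is universal and satisfies the conclusions of Theorem 2.8 and Corollary 3.3. The probabilities can be computed to within $2^{-b}$ in time polynomial in $b$ and the size of the automaton.*

**Proof.** Let $R_h$ be the language of the deterministic automaton encoded by the $h$th binary string, with $R_h=T^*$ if that string is not a code. Put

$$r(L)=\frac12+\sum_{h\,:\,L\not\subseteq R_h}2^{-h-1}.$$

We check that $r_i=r(L_i)$ and $\varepsilon_i=0$ are separating rates. Given $k$, choose $g$ with $R_g=L_k$. Choose $m$ so that $L_k[m]\not\subseteq R_h$ whenever $h\le g+1$ and $L_k\not\subseteq R_h$. Suppose $L_k[m]\subseteq L_j$ and $L_j\not\subseteq L_k$. The sum for $L_j$ then contains every term with $h\le g+1$ of the sum for $L_k$, and the term $h=g$ besides. Hence

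$$r_j-r_k\ \ge\ 2^{-g-1}-\sum_{h>g+1}2^{-h-1}=2^{-g-2}.$$

With $\theta$ and $\lambda$ as before, give each transition of the automaton for $L_i$ the weight $x=\theta^{r_i}\le1/(4|T|)$. Let $W(Z)$ be the total weight of the accepting paths from state $Z$. A transition from $Z$ to $Z'$ receives probability $xW(Z')/W(Z)$, and stopping at an accepting state $Z$ receives probability $1/W(Z)$. With $X$ the initial state, $P_i(y)=x^{|y|}/W(X)$ for $y\in L_i$. Thus (2) holds with $z_i=\log W(X)$.

Computing $r_i$ to within $2^{-b}$ takes $b$ inclusion tests between deterministic automata. The $W(Z)$ solve a linear system $W=e+xNW$, where $e$ marks the accepting states and $N$ counts the transitions. The row sums of $xN$ are at most $\frac14$, and $W(Z)\ge\theta^n$ for an automaton with $n$ states. Polynomially many digits of $x$ and polynomially many iterations of the system therefore give the required quotients. ∎

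We have counted each string once, whereas Horning's procedure counts every occurrence. If each language is to have one distribution, this difference is essential, even when the distributions and the prior may depend on the class.

**Theorem 3.5.** *There is a class of infinite regular languages, identified by a machine, with the following property. Give each member $K$ any prior probability $\pi(K)>0$ and any probability distribution $P_K$ with support $K$. Then a rule which chooses, on the sequence $y_1,\ldots,y_t$, a member maximizing $\pi(K)\prod_{s\le t}P_K(y_s)$ does not identify the class.*

**Proof.** Over the letters $a,b,c$, take

$$A=a^*,\qquad B_n=\{a^i:i\le n\}\cup b^nc^+,$$

$$C_{n,m,r}=\{a^i:i\le n\text{ or }i\ge r\}\cup\{b^nc^j:1\le j\le m\},$$

where $n,m\ge1$ and $r>n+1$. No other member is contained in $A$ or in $B_n$. The members contained in $C_{n,m,r}$ are the $C_{n,m',r'}$ with $m'\le m$ and $r'\ge r$, so $\{a^r,b^nc^m\}$ is a tell-tale for it. By Theorem 2.1 a machine identifies the class.

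Suppose the rule identifies it. For a member $L$, let $\sigma_L$ be the sequence of Lemma 2.2. If a member $K$ contains all the strings of $\sigma_L$, then

$$P_K(y)\le P_L(y)\qquad\text{for all } y\in K\cap L. \tag{4}$$

Otherwise enough repetitions of $y$ after $\sigma_L$ would make $K$ better than $L$.

Choose $n$ so that $B_n$ contains the strings of $\sigma_A$. Then choose $m$ so that the finite set $F=\{a^i:i\le n\}\cup\{b^nc^j:1\le j\le m\}$ contains those of $\sigma_{B_n}$. Apply (4) to $K=C_{n,m,r}$, with $L=B_n$ on $F$ and with $L=A$ on the rest of $K$. We get

$$1\le P_{B_n}(F)+P_A(\{a^i:i\ge r\}).$$

The first term is less than one and does not depend on $r$. The second tends to zero as $r$ increases. This is a contradiction. ∎

## 4. COMPUTING THE MEASURE

The horizon is the only ingredient of Lemmas 2.7 and 3.1 which may fail to be computable. We now show that it cannot be avoided by any other choice of measure. A measure is called *computable* here if it is rational-valued and computable from $S$ and $i$.

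**Theorem 4.1.** *For an effective family of infinite languages, the following are equivalent.*

(a) *There is a computable universal measure.*

(b) *There is a computable horizon.*

(c) *There is a computable additive universal measure.*

*If the family is given by an effective list of context-free grammars, these are also equivalent to the following.*

(d) *One can compute context-free grammars for the $L_i$ for which the total number of steps in shortest derivations is a universal measure.*

**Proof.** Lemma 2.7 and Corollary 2.9 show that (b) implies (c), and Theorem 3.2 shows that (b) implies (d). Each of (c) and (d) implies (a).

Assume (a), and use the intrinsic complexity $c(i)=i$. For $k<j$, the index $j$ has a tell-tale in the two-element class $\{k,j\}$. By Lemma 2.2, $j$ is best in that class for the sample $L_j[n]$ for all large $n$. We can therefore compute the least $n_j>n_{j-1}$ such that H1 holds and such that, for every $k<j$, the index $j$ is preferred to $k$ on $L_j[n_j]$.

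To verify H2, fix $k$ and consider the class

$$\mathcal C_k=\{k\}\cup\{j:L_j\not\subseteq L_k\}.$$

The empty set is a tell-tale for $k$ in this class. Hence there is a locking set $D$, and we take $m$ with $D\subseteq L_k[m]$.

Suppose $j>k$, $L_k[m]\subseteq L_j$ and $L_j[n_j]\subseteq L_k$. If $n_j\le m$, the two languages would agree up to length $n_j$, contrary to H1. So $n_j>m$, and

$$D\subseteq L_k[m]\subseteq L_j[n_j]\subseteq L_k.$$

Thus $k$ is best in $\mathcal C_k$ for $L_j[n_j]$. But $j$ is preferred to $k$ on this sample. It follows that $j\notin\mathcal C_k$, that is, $L_j\subseteq L_k$. ∎

**Corollary 4.2.** *Let a family of infinite languages be given by an effective list of context-free grammars. Some machine identifies it if and only if there is a computable list of equivalent context-free grammars over which minimizing grammar length plus total derivation steps is effective and identifies it.*

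**Proof.** One direction is immediate. For the other, Lemma 2.4 gives a computable horizon, and Theorem 3.2 gives the grammars $G_i$. Every member has a tell-tale by Theorem 2.1, so the best index identifies the family.

In Lemma 3.1 we may take $q\ge i$. Since $L_i$ is infinite, $G_i$ then has a production with at least $i$ symbols on its right side. The best grammar can now be found by the method of Feldman (1972, Theorem 3.5). Find one grammar generating the sample, compute its total complexity $b$, and compare the finitely many $G_i$ with $i\le b$. ∎

By Lemma 2.4, the conditions of Theorem 4.1 also hold for the family of all infinite regular languages. They fail at the next level.

**Theorem 4.3.** *Let $T\supseteq\{a,b,\#\}$, and let the family of all infinite context-free languages be given by any effective list of context-free grammars. Then it has no computable universal measure.*

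**Proof.** Let $P=\{x\#x^R:x\in\{a,b\}^*\}$, where $x^R$ is the reverse of $x$. We first show that "$L(G)=P$" is decidable for context-free $G$. Decidability results of this kind go back to Hopcroft (1969).

Remove useless variables, and check that $L(G)$ is a nonempty subset of $\{a,b\}^*\#\{a,b\}^*$. Each variable then derives either only strings with one $\#$ or only strings with none. A variable of the second kind must derive a single string, because either side of a member of $P$ determines the other. This can be checked, and the string substituted. The remaining productions have the forms $Z\to uZ'w$ and $Z\to u\#w$.

In the free group on $a,b$, put $\varphi(s\#t)=s(t^R)^{-1}$. Then $\varphi(uyw)=u\varphi(y)(w^R)^{-1}$, and $y\in P$ exactly when $\varphi(y)=1$. If $L(G)\subseteq P$, all strings derived from a variable $Z$ must therefore have one value $\varphi(Z)$. Read off a candidate value from one string for each variable. The inclusion holds exactly when $\varphi(X)=1$ and the candidates satisfy the equation belonging to each production. Given the inclusion, equality holds exactly when the right-linear grammar with productions $Z\to uZ'$ and $Z\to u$ generates $\{a,b\}^*$. This too is decidable.

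By the standard coding of valid computations (Hartmanis, 1967), there are a set $V\subseteq\{a,b\}^*$ with nonempty context-free complement and computable strings $u_e\in\{a,b\}^*$ such that some member of $V$ begins with $u_e$ if and only if the $e$th program halts. Let $k$ be the index for which

$$L_k=(\{a,b\}^*-V)\,\#\,\{a,b\}^*.$$

Suppose there is a computable horizon, and fix $m$ as in H2 for this $k$. Put $K_e=L_k[m]\cup u_eP$. This is an infinite context-free language, and it is contained in $L_k$ exactly when the $e$th program does not halt.

Equality of a context-free language $L$ with $K_e$ is decidable, uniformly in $e$. First check that the two agree up to length $m$ and that all longer strings of $L$ begin with $u_e$. Then test whether the effectively context-free language

$$\{y:u_ey\in L,\ |u_ey|>m\}\cup\{y\in P:|u_ey|\le m\}$$

equals $P$.

We can therefore search the list for the $j$ with $L_j=K_e$. If $j>k$, H2 shows that $K_e\subseteq L_k$ exactly when $L_j[n_j]\subseteq L_k$, which is a finite test. The cases $j\le k$ are settled by a fixed finite table. This decides the halting problem. So there is no computable horizon, and Theorem 4.1 completes the proof. ∎

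**Remark 4.1.** For general rewriting systems, Feldman's negative observation holds for every complexity function $\gamma$ satisfying his conditions C1–C3. Let $G$ generate a nonrecursive language $L$, and let $G'$ generate $T^*$. If the best of these two grammars were eventually $G$ on every text for $L$, there would be a locking set $D$. For $y\in L$ we would then have $\gamma(D\cup\{y\},G)\le\gamma(D\cup\{y\},G')$. By C1 this yields a computable bound on the derivational complexity of $D\cup\{y\}$ in $G$. By C3 that bound can be tested, and the test would decide membership in $L$.

For infinite decidable languages, then, choosing the best grammar is as general a method of identification from positive samples as any other. Nothing here shows that it is efficient. The differences between our rates are tiny, the samples needed may be very large, and the search for the best grammar is still by enumeration. It remains to determine for which classes a measure of this kind can succeed with grammars and samples of moderate size.
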